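# On correcting clustering errors in nonparametric mixture estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the component densities of a finite mixture when each observation comes with covariates. Auray, Klutchnikoff and Rouvière (2015) cluster the covariates and compute a kernel estimate in each cluster. They bound its $L_1$-risk by the risk of an oracle that sees the labels, plus the misclassification error. We recombine their estimates with data-driven coefficients and prove an oracle inequality which contains theirs. In it, the misclassification error can be replaced by two quantities: the best trade-off between impurity and size among subsets of the sample, and the dependence of the response on the covariates within groups. The oracle rate can then be reached although a fixed fraction of the sample is misclassified and only a vanishing fraction lies in a pure region. Matching lower bounds give the minimax rates for the densities and for the mixture weights, with no logarithmic gap.

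## 1 Introduction

Let $Y$ be a real random variable drawn from a population made of $M$ groups, and let $I$ be its group. The density of $Y$ is
$$f=\sum_{i=1}^M\alpha_if_i,$$
where $\alpha_i=\mathbb P(I=i)$ and $f_i$ is the density of $Y$ given $I=i$. If the labels of a sample of size $n$ are recorded, $f_i$ can be estimated by an ordinary kernel estimate $\bar f_i$, which we call the oracle. For compactly supported densities of smoothness $s$, its $L_1$-risk is of order $n^{-s/(2s+1)}$. Without labels or further structure, the $f_i$ are not identifiable.

Auray, Klutchnikoff and Rouvière (2015) assume that a covariate $X$ carries information on $I$. They cluster the covariates and compute a kernel estimate $\hat f_i$ and a proportion $\hat\alpha_i$ in each cluster. Their main result (Theorem 2.1, with the exponential term in the form given by its proof) is
$$\mathbb E\|\hat f_i-f_i\|_1\le\mathbb E\|\bar f_i-f_i\|_1+A_1\varphi_n+A_2e^{-cn},\qquad \mathbb E|\hat\alpha_i-\alpha_i|\le\varphi_n+\frac{A_3}{\sqrt n},\tag{1.1}$$
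where $\varphi_n$ is the largest probability of misclassifying an observation. This gives the oracle rate when $\varphi_n=O(n^{-s/(2s+1)})$. The clustering step has since been made robust to outliers by Klutchnikoff, Poterie and Rouvière (2022). However, no algorithm can bring $\varphi_n$ below the Bayes error, so (1.1) does not give consistency when the groups have a fixed overlap.

Correcting impure groups by inverting a mixing matrix is a classical idea (Bolck, Croon and Hagenaars, 2004). The difficulty is to learn the matrix. Even when $Y$ and $X$ are independent given $I$, it is only partially identified (Hall and Zhou, 2003; Henry, Kitamura and Salanié, 2014). Existing nonparametric methods usually restrict the components. Jochmans, Henry and Salanié (2017) use tail dominance. Blanchard et al. (2016) and Katz-Samuels, Blanchard and Scott (2019) use irreducibility. Fan, Ke and Shi (2026) obtain minimax $L_2$ rates for grouped samples through anchor-based topic modeling. Such conditions exclude, for instance, two components whose ratio is bounded above and below.

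We look for purity in the covariate space instead. The clusters determine the affine hull of the $f_i$ at the oracle rate. Locating $f_i$ in this hull is a finite-dimensional problem, for which a small, nearly pure subsample is enough. Suppose that each group has a region of probability $u$ in which the other groups have proportion at most $\rho$, and let $\theta$ measure the dependence of $Y$ on $X$ within groups. We show that the minimax rate is
$$n^{-s/(2s+1)}+\min\Big\{\varphi_n,\ \theta+\rho+\sqrt{\frac{\log(1/u)}{nu}}\Big\}.\tag{1.2}$$
Our estimator attains it without knowing $\theta$, $u$, $\rho$ or the location of the regions. For $M=2$ the components need not be separated. For $M\ge3$ each must stay away from the convex hull of the others, and this condition cannot be dropped. Formula (1.2) also shows that the order of (1.1) cannot be improved when $\theta$ is unrestricted.

Two ingredients are borrowed. The selection of a pure set by a lower confidence bound follows Reeve and Kabán (2019), who use nearest neighbors to estimate label noise rates; see also Garg et al. (2021). The minimum distance step goes back to Yatracos (1985); see also Devroye and Lugosi (2001). To our knowledge, the oracle inequalities below and the rate (1.2) are new.

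Section 2 defines the estimator and states the oracle inequalities. Section 3 derives minimax rates and treats examples. Section 4 concludes, and all proofs are in Section 5.

## 2 A corrected two-step estimator

### 2.1 The statistical problem

Let $(Y_k,X_k,I_k)$, $1\le k\le n$, be independent copies of $(Y,X,I)\in\mathbb R\times\mathbb R^d\times\{1,\dots,M\}$, where $n,M\ge2$ and $X$ has a density. The law may depend on $n$, and $\alpha_0>0$ is a lower bound on the weights. The labels $I_k$ are hidden. We identify densities with measures, and write $\|\cdot\|_1$ for the $L_1$ norm, the total variation norm and the $\ell_1$ norm.

An arbitrary clustering algorithm, applied to $X_1,\dots,X_n$, returns labels $\hat I_k\in\{0,\dots,M\}$, where $0$ means unassigned. Put
$$G_j=\{k:I_k=j\},\qquad C_j=\{k:\hat I_k=j\},\qquad P_S=\frac1{|S|}\sum_{k\in S}\delta_{Y_k},$$
with $P_\emptyset=0$. Let $K$ be an integrable kernel with $\int K=1$, and let $K_h=h^{-1}K(\cdot/h)$. The estimates in (1.1) are
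$$\bar f_i=K_h*P_{G_i},\qquad\hat f_i=K_h*P_{C_i},\qquad\hat\alpha_i=|C_i|/n.$$
The usual bias and standard deviation bound for a kernel estimate is
$$R_n=\max_j\Big\{\|K_h*f_j-f_j\|_1+\frac1{\sqrt n}\int\sqrt{K_h^2*f_j}\Big\}.$$
The accuracy of the clustering is described by
$$\varphi_n=\max_k\mathbb P(\hat I_k\ne I_k),\qquad\Phi_n=\frac1n\#\{k:\hat I_k\neq I_k\},\qquad p_n(t)=\mathbb P\Big(\Phi_n>\frac{\alpha_0t}{32}\Big).$$
Clearly $\mathbb E\Phi_n\le\varphi_n$. For fixed $t$, the probability $p_n(t)$ can be exponentially small while $\varphi_n$ stays constant.

### 2.2 Parameters of the model

We make no further assumption. The bounds involve the following parameters, none of which is used by the estimator.

**Dependence within groups.** Let
$$\theta=\operatorname{ess\,sup}\|\mathcal L(Y|X,I)-f_I\|_1\in[0,2].$$
Thus $\theta=0$ means that $Y$ and $X$ are independent given $I$.

**Position of the components.** Let $D=\max_{j,l}\|f_j-f_l\|_1$, and let $d_i$ be the $L_1$ distance from $f_i$ to the convex hull of $\{f_j:j\ne i\}$. Define
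$$\kappa_i=\frac{d_i}D,\qquad\lambda=\min\Big\{\Big\|\sum_jz_jf_j\Big\|_1:\ \sum_jz_j=0,\ \|z\|_1=1\Big\},$$
with $\kappa_i=1$ if $D=0$. Since $2\lambda\le d_i\le D\le2$, we have $\lambda\le\kappa_i\le1$. When $M=2$, $\kappa_i=1$ for every pair of components. The condition $\lambda>0$ is affine independence.

### 2.3 An affine combination of the cluster estimates

Independently of the data, draw $J$ uniformly among the subsets of $\{1,\dots,n\}$ of size $m=\lceil n/2\rceil$. A *candidate family* is a nonempty finite list $\mathcal S$ of nonempty subsets of $J$, with weights $\ell(S)$ such that $\sum_{S\in\mathcal S}e^{-\ell(S)}\le1$. The list and the weights may depend in any way on $J$ and on the covariates. A default choice is given in Section 3.1. Set
$$\operatorname{pen}(S)=\sqrt{\frac{2\ell(S)+\log(en/|S|)}{|S|}}.$$
Fix a radius $\tau\in[0,1]$. The correction has three steps.

1. **Test functions.** Compute the pilot estimates $\check f_j=K_h*P_{C_j\setminus J}$. Let $T_i:\mathbb R\to[-1,1]$ maximize $\min_{j\ne i}\int T(\check f_i-\check f_j)$. Let $\mathcal T$ consist of $T_1,\dots,T_M$ and of the functions $2\,\mathbb I\{\sum_jv_j\check f_j>0\}-1$, $v\in\mathbb Q^M$. Write $\|\mu\|_{\mathcal T}=\sup_{T\in\mathcal T}|\int T\,d\mu|$.

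2. **Selection.** Let $\hat S_i$ maximize $\int T_i\,dP_S-2\operatorname{pen}(S)$ over $\mathcal S$.

3. **Recombination.** Let $\hat w$ minimize $\|\sum_jw_jP_{C_j\cap J}-P_{\hat S_i}\|_{\mathcal T}$ subject to $\sum_jw_j=1$ and $\|w-\mathbf e_i\|_1\le\tau$, where $\mathbf e_i$ is the $i$th basis vector. The estimate is
$$\tilde f_i=\sum_{j=1}^M\hat w_j\hat f_j.$$

For the weights, let $\hat a$ minimize $\|P_J-\sum_ja_jP_{\hat S_j}\|_{\mathcal T}$ over probability vectors. Let $\tilde\alpha_i$ be the point of $[\hat\alpha_i-\tau,\hat\alpha_i+\tau]$ closest to $\hat a_i$. All optimizers exist by compactness (weak-* compactness for $T_i$) and are chosen measurably.

The *impurity* of $S$ for group $i$ is $\rho_i(S)=|S\setminus G_i|/|S|$. The quantity that replaces $\varphi_n$ is
$$\omega_{i,n}=\mathbb E\min_{S\in\mathcal S}\{\rho_i(S)+\operatorname{pen}(S)\}.$$
It is small as soon as one candidate is nearly pure and not too small.

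**Theorem 2.1.** *There is a constant $A$, depending only on $M$, $\alpha_0$ and $\|K\|_1$, such that for all $n\ge2$, $\tau\in[0,1]$ and $i$,*
$$\mathbb E\|\tilde f_i-f_i\|_1\le\mathbb E\|\bar f_i-f_i\|_1+A\min\Big\{\varphi_n+\tau+e^{-n\alpha_0/8},\ \ \frac{\omega_{i,n}+\theta+\sqrt\tau R_n}{\kappa_i}+p_n(\tau\wedge\kappa_i)\Big\}.$$
*The second entry of the minimum is read as $+\infty$ if $\kappa_i=0$ or $R_n=\infty$.*

For $\tau=0$ we have $\tilde f_i=\hat f_i$, and the first entry is the density bound in (1.1). The second entry does not contain $\varphi_n$. For instance, if $M=2$, $\theta=0$ and $\tau=1$, the risk exceeds that of the oracle by at most
$$A\{R_n+\omega_{i,n}+\mathbb P(\Phi_n>\alpha_0/32)\}.$$
The clustering then only has to keep its error below a constant.

When the components are affinely independent, the remainder can be sharpened and the weights are corrected as well.

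**Theorem 2.2.** *We always have $\mathbb E|\tilde\alpha_i-\alpha_i|\le\varphi_n+\tau+n^{-1/2}$. Moreover, there is a constant $A$, depending only on $M$, $\alpha_0$ and $\|K\|_1$, such that if $\lambda>0$ and $R_n\le\lambda/A$, then*
$$\mathbb E\|\tilde f_i-f_i\|_1\le\mathbb E\|\bar f_i-f_i\|_1+A\big(\sqrt{\varphi_n}\,R_n+\zeta_n\big),\qquad\mathbb E|\tilde\alpha_i-\alpha_i|\le A\zeta_n,$$
*where $\zeta_n=\lambda^{-2}(\max_j\omega_{j,n}+\theta)+p_n(\tau\wedge\lambda)$.*

Here the misclassification error multiplies the oracle rate instead of being added to it. If $\zeta_n=o(R_n)$ and $\varphi_n\to0$, however slowly, the excess over the oracle risk is $o(R_n)$.

**Remark 2.1.** The proofs use only that the clusters are functions of $(X_k,I_k)_{k\le n}$. The clusters may therefore be numbered by the permutation that minimizes $\Phi_n$.

**Remark 2.2.** If $\theta=0$, one can take $\tau=1$. Otherwise a small $\tau$ preserves the guarantee (1.1). Some prior information of this kind is necessary. Take $M=2$, $f_1\ne f_2$, $\theta=0$, and a fixed partition whose first cell is impure but contains a pure ball. Now redefine $I$ as the index of the cell containing $X$. The law of the observations is unchanged, $\varphi_n$ becomes $0$, and $f_1$ moves by a fixed amount. No estimator is consistent in both models.

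## 3 Candidate sets and rates of convergence

### 3.1 A nearest neighbor family

Write $J=\{k_1<\dots<k_m\}$. For integers $1\le a\le m$ and $0\le b\le\log_2m$, let $S_{a,b}$ contain the $\lfloor m2^{-b}\rfloor$ indices in $J$ whose covariates are nearest to $X_{k_a}$. From now on, $\mathcal S$ consists of:

- the sets $S_{a,b}$, with weights $\ell(S_{a,b})=\log\big(a(a+1)2^{b+2}\big)$;
- the nonempty sets $C_j\cap J$, with weight $\log(2M)$.

A region of probability $u$ is first visited after about $1/u$ observations. The weights increase with $a$ in order to exploit this, which gives a factor $\log(1/u)$ where uniform weights would give $\log n$.

For $0<u<1$, let $B(x,u)$ be the smallest closed ball centered at $x$ with $\mathbb P(X\in B(x,u))=u$. We say that group $i$ has a *$(u,\rho)$-core* if the set
$$\mathcal D=\{x:\mathbb P(I\ne i\,|\,X\in B(x,u))\le\rho\}$$
satisfies $\mathbb P(X\in\mathcal D)\ge u$.

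**Proposition 3.1.** *If group $i$ has a $(u,\rho)$-core, then*
$$\omega_{i,n}\le C\Big(\rho+\sqrt{\frac{\log(e/u)}{nu}}\Big)$$
*for a universal constant $C$. In all cases $\omega_{i,n}\le A(\varphi_n+n^{-1/2})$, where $A$ depends only on $M$ and $\alpha_0$.*

Neither bound involves the dimension $d$ or any smoothness of the law of $X$.

**Remark 3.1.** Consider a fixed law, and suppose that some point of the support of $X$ has a neighborhood charged by group $i$ alone. Then group $i$ has a $(u,0)$-core for some $u>0$, and $\omega_{i,n}=O(n^{-1/2})$ however much the groups overlap elsewhere. This covers the uniform example of Auray et al. (2015) with a fixed overlap.

### 3.2 The minimax rates

Fix $s>0$ and put $r=s/(2s+1)$. Let $\Sigma$ be the set of densities that vanish outside $[0,1]$ and have Hölder norm of order $s$ on $\mathbb R$ at most $\Lambda$, a sufficiently large constant. We take $h=n^{-1/(2s+1)}$ and a bounded, compactly supported kernel of order $\lfloor s\rfloor$. Then $R_n=O(n^{-r})$ uniformly over $\Sigma$ (Tsybakov, 2009, Chapter 1).

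Fix $\alpha_0\in(0,1/(2M)]$, $\kappa_0\in(0,1/2]$, and a Borel partition $U_1,\dots,U_M$ of $\mathbb R^d$ whose cells have nonempty interiors. Let $\hat I_k=j$ when $X_k\in U_j$. Denote by $\mathcal P=\mathcal P(\varphi,\vartheta,u,\rho)$ the set of laws such that:

- $\varphi_n\le\varphi$ and $\theta\le\vartheta$;
- for each $j$, we have $f_j\in\Sigma$, $\alpha_j\ge\alpha_0$, $\kappa_j\ge\kappa_0$, and group $j$ has a $(u,\rho)$-core.

**Theorem 3.1.** *There are constants $\lambda_0,c_0>0$ with the following property. Let $n\ge1/c_0$, $\varphi\in[0,c_0]$, $u\in(0,c_0]$ and $\vartheta,\rho\ge0$, and set*
$$\epsilon_n=\min\Big\{\varphi,\ \vartheta+\rho+\sqrt{\frac{\log(1/u)}{nu}}\Big\}.$$
*Then, with infima over all estimators,*
$$\inf_{f^*}\sup_{\mathcal P}\mathbb E\|f^*-f_1\|_1\asymp n^{-r}+\epsilon_n,\qquad\inf_{\alpha^*}\sup_{\mathcal P\cap\{\lambda\ge\lambda_0\}}\mathbb E|\alpha^*-\alpha_1|\asymp n^{-1/2}+\epsilon_n.$$
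*The constants do not depend on $n,\varphi,\vartheta,u,\rho$. Both rates are attained by $\tilde f_1$ and $\tilde\alpha_1$ with $\tau=64(\varphi+n^{-1/2})/\alpha_0$.*

For a fixed $\varphi>0$, the oracle rate is therefore attainable exactly when $\vartheta+\rho=O(n^{-r})$ and $u$ is at least of order $n^{-1/(2s+1)}\log n$. By comparison, (1.1) gives only a constant bound. A kernel estimate restricted to a known pure region of probability $u$ has the rate $(nu)^{-r}$, which is slower whenever $u\to0$.

**Remark 3.2.** For $M\ge3$ the condition on $\kappa_1$ cannot be removed. Let $f_2\neq f_3$ and $g_\pm=(\frac12\pm\epsilon)f_2+(\frac12\mp\epsilon)f_3$. Suppose that the mass of $U_1$ is carried by two disjoint balls, with $Y\sim g_+$ on the first and $Y\sim g_-$ on the second. The density $g_-$ is a mixture of $g_+$ and $f_3$ with weight at most $4\epsilon$ on $f_3$, and the symmetric statement holds for $g_+$. Hence $f_1=g_+$ and $f_1=g_-$ are both compatible with $\theta=0$, pure cores and $\varphi_n\le4\epsilon$. An error of order $\epsilon$ is unavoidable.

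For two groups, a lower bound also holds near each individual law of $(X,I)$.

**Proposition 3.2.** *Let $M=2$, and let $\mathbb P$ be a law with $\theta=0$ and $f_2\le2f_1$. Put $\eta(x)=\mathbb P(I=1|X=x)$, and let $0<\epsilon\le\alpha_2/2$ satisfy*
$$n\epsilon^2\,\mathbb P(\eta(X)>1-\epsilon)\le1/4.$$
*There is a law $\mathbb P'$ with $\theta=0$, the same marginal for $X$, and $\mathbb P'(I\ne j|X)\le2\mathbb P(I\ne j|X)$ for $j=1,2$, such that every estimator of the first component has $L_1$-risk at least $\epsilon\|f_1-f_2\|_1/4$ under $\mathbb P$ or under $\mathbb P'$.*

Under $\mathbb P'$, the impurity of every core and the error of every clustering are at most doubled.

### 3.3 A location example

Let $M=2$, $f_1,f_2\in\Sigma$, and $X=\mu_I+\sigma\nu\in\mathbb R$. The noise $\nu$ is independent of $(Y,I)$ and has an unknown symmetric log-concave density. Put $\bar F(z)=\mathbb P(\nu>z)$ and $\Delta=(\mu_2-\mu_1)/\sigma>0$, and assume $\bar F(\Delta/4)\le\alpha_0/128$.

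We cut the sample midway between the $\lceil n\alpha_0/2\rceil$th smallest and the $\lceil n\alpha_0/2\rceil$th largest covariate, and take $\tau=1$. Let $\varphi_*$ be the Bayes error for predicting $I$ from $X$. Every clustering algorithm has $\varphi_n\ge\varphi_*$.

**Proposition 3.3.** *In this model,*
$$\mathbb E\|\tilde f_1-f_1\|_1=O(n^{-r}+\varphi_*^2).$$
*If $\nu$ is standard Gaussian and $\Delta=\beta\sqrt{2\log n}$ with*
$$\beta>\beta_*:=\sqrt{1-r}-\sqrt{1-2r},$$
*the risk is $O(n^{-r})$.*

*Conversely, let $f_1\ne f_2$ be fixed with $f_2\le2f_1$. For Laplace noise, Proposition 3.2 applies with $\epsilon\ge\alpha_0\varphi_*^2$. For Gaussian noise with $0<\beta<\beta_*$, it applies for large $n$ with $\epsilon=n^{-r'}$ for some $r'<r$.*

The error term of (1.1) is thus squared. In the Gaussian case, (1.1) needs $\beta\ge2\sqrt r$ to give the oracle rate. For $s=2$ this threshold is about $1.26$, whereas $\beta_*\approx0.33$. The converse concerns estimators that must also work under $\mathbb P'$, which need not be a location model.

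## 4 Conclusion

The misclassification error is the right measure of difficulty when the response can depend freely on the covariates within groups. When this dependence is weak, a clustering of constant accuracy is enough, and the rate is set by the purest regions of the covariate space. Theorem 3.1 describes the whole transition between these two cases.

The correction does not repair a clustering that fails outright, which is why $p_n$ remains in the bounds. We have not optimized the threshold in $p_n$ or the dependence on $M$, $\kappa_i$ and $\lambda$. Bandwidth selection and numerical performance are not studied here.

## 5 Proofs

We use the following standard facts. See Boucheron, Lugosi and Massart (2013) for the first three and Tsybakov (2009, Chapter 2) for the last.

- A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$.
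- A function of $N$ independent variables with differences bounded by $c$ has variance at most $Nc^2/4$. It exceeds its mean by $x$ with probability at most $e^{-2x^2/(Nc^2)}$.
- For $N$ independent variables, the expected uniform deviation of the empirical measure from its mean, over a countable class of sets of VC dimension at most $M$, is at most $C\sqrt{M/N}$. The proof, by symmetrization and chaining, does not require identical distributions.
- If two laws of the sample are at $\|\cdot\|_1$-distance at most $1$ and their targets are at distance $\delta$, every estimator has risk at least $\delta/4$ under one of them (Le Cam's bound).

In Sections 5.1 to 5.4, the symbols $\lesssim$ and $C$ involve constants depending only on $M$, $\alpha_0$ and $\|K\|_1$. Note that $\omega_{i,n}\ge n^{-1/2}$, because $\operatorname{pen}(S)\ge|S|^{-1/2}$.

### 5.1 Preliminary results

Let $\mathcal G$ be generated by $J$ and $(X_k,I_k)_{k\le n}$. Given $\mathcal G$, the $Y_k$ are independent, with laws $Q_k$ satisfying $\|Q_k-f_{I_k}\|_1\le\theta$. For nonempty $S$, put
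$$\pi(S)=\Big(\frac{|S\cap G_l|}{|S|}\Big)_{1\le l\le M},\qquad q_S=\sum_l\pi_l(S)f_l.$$
We abbreviate $q_j=q_{C_j}$, and write $q(v)=\sum_jv_jq_j$ for $v\in\mathbb R^M$.

**A good event.** The imbalance of the split is
$$Z=\sum_{H\in\{J,J^c\}}\sum_{j,l=1}^M\Big|\frac{|C_j\cap G_l\cap H|}{|H|}-\frac{|C_j\cap G_l|}n\Big|.$$
Since $|H|\ge n/3$, the variance formula for sampling without replacement gives $\mathbb EZ\lesssim n^{-1/2}$. For $t\in[0,1]$, define the $\mathcal G$-measurable event
$$\Omega=\{\min_j|G_j|\ge n\alpha_0/2,\quad\Phi_n\le\alpha_0t/32,\quad Z\le\alpha_0/8\}.$$
The binomial bound and Markov's inequality yield
$$\mathbb P(\Omega^c)\le p_n(t)+Cn^{-1/2}.\tag{5.1}$$
On $\Omega$, for every $j$ and $H\in\{J,J^c\}$,
$$|C_j|\ge\frac{n\alpha_0}4,\qquad|C_j\cap H|\ge\frac{n\alpha_0}{24},\qquad\|\pi(C_j\cap H)-\pi(C_j)\|_1\le\frac{8Z}{\alpha_0}.\tag{5.2}$$
The last bound uses $\|x/\|x\|_1-y/\|y\|_1\|_1\le2\|x-y\|_1/\|y\|_1$. Since $|C_j\triangle G_j|\le n\Phi_n$, we also have
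$$\gamma:=\max_j\rho_j(C_j)\le\max_j\frac{|C_j\triangle G_j|}{|C_j\cup G_j|}\le\frac{2\Phi_n}{\alpha_0}\le\frac t{16}.\tag{5.3}$$

Let $\Pi$ be the stochastic matrix with rows $\pi(C_j)$. In the maximum absolute row sum norm, $\|\Pi-\mathrm{Id}\|=2\gamma\le1/8$. Hence $\Pi$ is invertible and $\|\Pi^{-1}-\mathrm{Id}\|\le3\gamma$. The $i$th row $w^*$ of $\Pi^{-1}$ has sum one, and
$$q(w^*)=f_i,\qquad\|w^*-\mathbf e_i\|_1\le3\gamma,\qquad\|z\Pi^{-1}\|_1\le2\|z\|_1\quad(z\in\mathbb R^M).\tag{5.4}$$
In particular, $w^*$ is admissible in Step 3 when $t\le\tau$.

**Lemma 5.1.** *Let $\mathcal E=\max_j\|\check f_j-q_j\|_1$ and $A_0=\sqrt{24M/\alpha_0}$. Then*
$$\mathbb E[(\mathcal E-A_0R_n)_+\mathbb I_\Omega]\lesssim\theta+n^{-1/2}.\tag{5.5}$$
*Moreover, on $\Omega$,*
$$\mathbb E\big[\max_j\|\hat f_j-q_j\|_1\,\big|\,\mathcal G\big]\lesssim R_n+\theta,\tag{5.6}$$
$$\mathbb E\big[\|\hat f_i-q_i\|_1\,\big|\,\mathcal G\big]\le\mathbb E\big[\|\bar f_i-f_i\|_1\,\big|\,\mathcal G\big]+C(\sqrt{\Phi_n}R_n+\theta).\tag{5.7}$$

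*Proof.* Put $\xi_k=K_h(\cdot-Y_k)-f_{I_k}$ and, for $\mathcal G$-measurable $S$, $N_S=\|\sum_{k\in S}\xi_k\|_1$.

Given $\mathcal G$, couple each $Y_k$, independently, with a variable $Y_k^*$ of density $f_{I_k}$ that differs from it with probability at most $\theta/2$. Replacing the $Y_k$ by the $Y_k^*$ changes the conditional mean of $N_S$ by at most $\|K\|_1\theta|S|$. After this replacement, the $n_j=|S\cap G_j|$ terms from group $j$ contribute at most
$$n_j\|K_h*f_j-f_j\|_1+\sqrt{n_j}\int\sqrt{K_h^2*f_j}\le\sqrt{nn_j}\,R_n.$$
We sum over $j$, and use bounded differences for the variance:
$$\mathbb E[N_S|\mathcal G]\le\sqrt{Mn|S|}\,R_n+\|K\|_1\theta|S|,\qquad\operatorname{Var}(N_S|\mathcal G)\le\|K\|_1^2|S|.\tag{5.8}$$

On $\Omega$ we have $\mathcal E\le\max_jN_{C_j\setminus J}/|C_j\setminus J|+8Z/\alpha_0$ and $\|\hat f_j-q_j\|_1=N_{C_j}/|C_j|$. Thus (5.2) and (5.8) give (5.5) and (5.6). Finally,
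$$\|(\hat f_i-q_i)-(\bar f_i-f_i)\|_1\le\frac{N_{C_i\setminus G_i}+N_{G_i\setminus C_i}}{|C_i|}+\frac{|C_i\triangle G_i|}{|C_i||G_i|}N_{G_i}.$$
Since $|C_i\triangle G_i|\le n\Phi_n$, (5.8) gives (5.7). ∎

**Lemma 5.2.** *There is a random variable $W\ge0$ with $\mathbb EW\lesssim n^{-1/2}$ such that, for all $S\in\mathcal S$ and all $j$,*
$$\Big|\int T_j\,d(P_S-q_S)\Big|\le\operatorname{pen}(S)+W+\theta,\qquad\|P_S-q_S\|_{\mathcal T}\le C\operatorname{pen}(S)+W+\theta.\tag{5.9}$$
*With $V=\max_j\|P_{C_j\cap J}-q_j\|_{\mathcal T}$, we also have*
$$\mathbb E[V\mathbb I_\Omega]+\mathbb E\|P_J-f\|_{\mathcal T}\lesssim\theta+n^{-1/2}.\tag{5.10}$$

*Proof.* Condition on $\mathcal G$ and on $(Y_k)_{k\notin J}$. This fixes $\mathcal S$ and $\mathcal T$, while the $Y_k$, $k\in J$, remain independent with laws $Q_k$. For nonempty $S\subset J$, let $Q_S=|S|^{-1}\sum_{k\in S}Q_k$, so that $\|Q_S-q_S\|_1\le\theta$.

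The positivity sets of a vector space of dimension at most $M$ have VC dimension at most $M$. The class $\mathcal T$ contains only $M$ further functions. Hence the conditional mean of $\|P_S-Q_S\|_{\mathcal T}$ is at most $c_M|S|^{-1/2}$. Together with (5.2) and $\mathbb E\|\pi(J)-\alpha\|_1\lesssim n^{-1/2}$, this proves (5.10).

For each $S\in\mathcal S$, consider the $M+1$ variables
$$\|P_S-Q_S\|_{\mathcal T}-c_M|S|^{-1/2},\qquad\Big|\int T_j\,d(P_S-Q_S)\Big|\quad(1\le j\le M).$$
By bounded differences, each exceeds $x>0$ with probability at most $2e^{-|S|x^2/2}$. The positive part of its excess over $\operatorname{pen}(S)$ therefore has mean at most
$$2e^{-|S|\operatorname{pen}(S)^2/2}\int_0^\infty e^{-|S|x^2/2}dx\le\frac{2e^{-\ell(S)}}{\sqrt n}.$$
Let $W$ be the sum of all these positive parts over $S\in\mathcal S$. Then $\mathbb EW\le2(M+1)/\sqrt n$, and (5.9) holds. ∎

Define
$$B_i=\min_{S\in\mathcal S}\{\rho_i(S)+\operatorname{pen}(S)\}+W+\theta,$$
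so that $\mathbb EB_i\lesssim\omega_{i,n}+\theta$.

**Lemma 5.3.** *Let $\kappa_i>0$ and $t\le\tau\wedge\kappa_i$. On $\Omega\cap\{\mathcal E\le d_i/16\}$,*
$$\|P_{\hat S_i}-f_i\|_{\mathcal T}\lesssim B_i/\kappa_i,\qquad\|q(\hat w)-f_i\|_{\mathcal T}\lesssim V+B_i/\kappa_i.$$

*Proof.* By (5.3), $\|\check f_j-f_j\|_1\le\mathcal E+\gamma D\le d_i/8$ for every $j$. The Hahn–Banach theorem gives a function $T^*$ with $|T^*|\le1$ and $\int T^*(f_i-f_j)\ge d_i$ for all $j\ne i$. The maximum in Step 1 is thus at least $3d_i/4$, and so $\int T_i(f_i-f_j)\ge d_i/2$ for all $j\ne i$. Consequently, for every $S\in\mathcal S$,
$$\frac{d_i}2\rho_i(S)\le\int T_i(f_i-q_S)\le2\rho_i(S).$$
By Step 2 and (5.9),
$$\int T_iq_{\hat S_i}-\operatorname{pen}(\hat S_i)+W+\theta\ge\int T_iq_S-3\operatorname{pen}(S)-W-\theta.$$
Combining these two displays and minimizing over $S$ gives
$$\frac{d_i}2\rho_i(\hat S_i)+\operatorname{pen}(\hat S_i)\le3B_i.$$
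Hence $\|q_{\hat S_i}-f_i\|_1\le D\rho_i(\hat S_i)\le6B_i/\kappa_i$. The first claim follows from the second bound in (5.9).

Every admissible $w$ has $\|w\|_1\le2$. The criterion in Step 3 therefore differs from $\|q(w)-f_i\|_{\mathcal T}$ by at most $2V+\|P_{\hat S_i}-f_i\|_{\mathcal T}$. Since $w^*$ is admissible and $q(w^*)=f_i$,
$$\|q(\hat w)-f_i\|_{\mathcal T}\le4V+2\|P_{\hat S_i}-f_i\|_{\mathcal T}.\qquad∎$$

Finally, we compare the two norms. By construction, $\|\sum_jv_j\check f_j\|_1=\|\sum_jv_j\check f_j\|_{\mathcal T}$ for rational $v$, and by continuity for all $v$. Therefore, on $\Omega$,
$$\|q(v)\|_1\le\|q(v)\|_{\mathcal T}+2\mathcal E\|v\|_1,\qquad v\in\mathbb R^M.\tag{5.11}$$

### 5.2 Proof of Theorem 2.1

We have $\|\tilde f_i-\hat f_i\|_1\le\tau\|K\|_1$. If $|G_i|\ge n\alpha_0/2$, then
$$\|\hat f_i-\bar f_i\|_1\le\|K\|_1\|P_{C_i}-P_{G_i}\|_1\le2\|K\|_1\frac{|C_i\triangle G_i|}{|G_i|}\lesssim\Phi_n.$$
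The opposite event has probability at most $e^{-n\alpha_0/8}$, and the left side never exceeds $2\|K\|_1$. This gives the first entry of the minimum.

For the second entry, take $t=\tau\wedge\kappa_i$ and work on $\Omega$. The vector $v=\hat w-w^*$ has sum zero and satisfies $\|v\|_1\le2\tau$ and $q(v)=q(\hat w)-f_i$. There are two cases.

- If $\mathcal E\le d_i/16$, Lemma 5.3 and (5.11) give $\|q(v)\|_1\lesssim V+B_i/\kappa_i+\tau\mathcal E$.
- If $\mathcal E>d_i/16$, we use that $q(v)$ is $\|v\|_1/2$ times a difference of two convex combinations of the $f_j$. Hence $\|q(v)\|_1\le\tau D\le16\tau\mathcal E/\kappa_i$.

By (5.5) and (5.10), it follows that
$$\mathbb E[\|q(v)\|_1\mathbb I_\Omega]\lesssim\frac{\omega_{i,n}+\theta+\tau R_n}{\kappa_i}.$$
Now write
$$\tilde f_i-f_i=(\hat f_i-q_i)+\sum_j(\hat w-\mathbf e_i)_j(\hat f_j-q_j)+q(v).$$
The first term is controlled by (5.7), with $\Phi_n\le\tau$. The second has norm at most $\tau\max_j\|\hat f_j-q_j\|_1$ and is controlled by (5.6). Outside $\Omega$, the loss is at most $2\|K\|_1+1$, and (5.1) completes the proof. ∎

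### 5.3 Proof of Theorem 2.2

The first claim follows from $|\tilde\alpha_i-\alpha_i|\le\tau+\Phi_n+\big||G_i|/n-\alpha_i\big|$.

Take $t=\tau\wedge\lambda$ and $\Omega'=\Omega\cap\{\mathcal E\le\lambda/8\}$. Choose $A\ge16A_0$, so that $A_0R_n\le\lambda/16$. Then (5.1), (5.5) and Markov's inequality give $\mathbb P(\Omega'^c)\lesssim\zeta_n$. Both losses are bounded, so it suffices to work on $\Omega'$. There, Lemma 5.3 applies to every group, because $d_j\ge2\lambda$ and $\kappa_j\ge\lambda$.

Let $z$ have sum zero. Since $\sum_jz_jf_j=q(z\Pi^{-1})$, (5.4) and (5.11) give $\lambda\|z\|_1\le\|\sum_jz_jf_j\|_{\mathcal T}+4\mathcal E\|z\|_1$. Hence
$$\|z\|_1\le\frac2\lambda\Big\|\sum_jz_jf_j\Big\|_{\mathcal T}.\tag{5.12}$$

For the densities, apply (5.12) to $z=v\Pi$, where $v=\hat w-w^*$. By Lemma 5.3, $\|v\|_1\le2\|z\|_1\lesssim\lambda^{-2}(V+B_i)$. The identity $\tilde f_i-f_i=\sum_jw_j^*(\hat f_j-q_j)+\sum_jv_j\hat f_j$ gives
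$$\|\tilde f_i-f_i\|_1\le\|\hat f_i-q_i\|_1+3\gamma\max_j\|\hat f_j-q_j\|_1+\|K\|_1\|v\|_1.$$
Integrate the first two terms over $\Omega$ using (5.3), (5.6) and (5.7), and the last over $\Omega'$. Since $\mathbb E\sqrt{\Phi_n}\le\sqrt{\varphi_n}$, the density bound follows.

For the weights, comparing the criterion at $\hat a$ and at $\alpha$ gives
$$\Big\|\sum_j(\hat a_j-\alpha_j)f_j\Big\|_{\mathcal T}\le2\|P_J-f\|_{\mathcal T}+2\max_j\|P_{\hat S_j}-f_j\|_{\mathcal T}.$$
By (5.10), (5.12) and Lemma 5.3, $\mathbb E[\|\hat a-\alpha\|_1\mathbb I_{\Omega'}]\lesssim\zeta_n$. On $\Omega'$, the interval $[\hat\alpha_i-\tau,\hat\alpha_i+\tau]$ contains $|G_i|/n$, so projecting $\hat a_i$ onto it cannot increase the distance to $|G_i|/n$. As $\mathbb E\big||G_i|/n-\alpha_i\big|\le n^{-1/2}\le\zeta_n$, the proof is complete. ∎

### 5.4 Proof of Proposition 3.1

The candidate $S_{1,0}=J$ shows that the minimum defining $\omega_{i,n}$ never exceeds $4$. For the first bound we may therefore assume $mu\ge16$. Choose $b$ with $u/8<2^{-b}\le u/4$, so that
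$$mu/16\le|S_{a,b}|\le mu/4.$$
Condition on $J$ and renumber its elements $1,\dots,m$. Let $a$ be the first index with $X_a\in\mathcal D$. Let $F$ be the event that $a\le m/2$ and that $B(X_a,u)$ contains at least $mu/4$ of these $m$ covariates. The observations after $a$ are independent of those up to $a$, so
$$\mathbb P(F^c)\le e^{-mu/4}+e^{-mu/16}.$$
On $F$, all covariates indexed by $S_{a,b}$ lie in $B(X_a,u)$.

For each $k$, let $a(k)$ be the first index other than $k$ whose covariate lies in $\mathcal D$. It is determined by the other observations, and it equals $a$ whenever $a\ne k$. By the definition of $\mathcal D$,
$$\mathbb P\big(F,\ a\ne k,\ X_k\in B(X_a,u),\ I_k\ne i\big)\le\rho u.$$
Counting the center separately, we obtain
$$\mathbb E[\rho_i(S_{a,b})\mathbb I_F]\le\frac{1+m\rho u}{mu/16}=16\rho+\frac{16}{mu}.$$
Also $\mathbb E[a\mathbb I_F]\le1/u$, $2^b\le8/u$ and $n/|S_{a,b}|\le32/u$. By Jensen's inequality, $\mathbb E[\operatorname{pen}(S_{a,b})\mathbb I_F]$ is at most a universal constant times $\sqrt{\log(e/u)/(nu)}$. Adding $4\mathbb P(F^c)$ proves the first bound.

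For the second bound, take $t=1$. On $\Omega$, (5.2) and (5.3) give
$$\rho_i(C_i\cap J)+\operatorname{pen}(C_i\cap J)\lesssim\Phi_n+Z+n^{-1/2}.$$
By (5.1) and Markov's inequality, $\mathbb P(\Omega^c)\lesssim\varphi_n+n^{-1/2}$. ∎

### 5.5 Proof of Theorem 3.1

The constant $\lambda_0$ is fixed in the construction below, and $c_0$ is then chosen small enough.

**Upper bounds.** For small $c_0$ we have $\tau\le\kappa_0\wedge\lambda_0$ and $R_n\le\lambda_0/A$. The variable $n\Phi_n$ is binomial with success probability at most $\varphi$, so
$$p_n(\tau)=\mathbb P\big(\Phi_n>2(\varphi+n^{-1/2})\big)\le e^{-\sqrt n/3}.$$
Given the labels, the $Y_k$ with $k\in G_1$ are independent with density $f_1$. The oracle risk is therefore $O(R_n+e^{-n\alpha_0/8})=O(n^{-r})$. Theorems 2.1 and 2.2 and Proposition 3.1 give both upper bounds.

**A family of laws.** Let $\phi_0$ be a smooth density supported in $[0,1]$ with $\phi_0\ge1$ on $[1/4,3/4]$. Let $\psi_1,\dots,\psi_M$ be smooth functions with zero integral and disjoint supports in $[1/4,3/4]$, such that $|\psi_j|\le1/4$ and $\|\psi_j\|_1=b_0\in(0,1/8]$. Put $\phi_j=\phi_0+\psi_j$. We require $\Lambda$ to be at least twice the Hölder norm of each $\phi_j$.

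In all the laws below, $f_j=\phi_j$ for $j\ge2$ and $\|f_1-\phi_1\|_1\le b_0/2$. If $z$ has sum zero, then $\|\sum_jz_j\phi_j\|_1=b_0\|z\|_1$ and $|z_1|\le\|z\|_1/2$. It follows that
$$\lambda\ge\lambda_0:=3b_0/4,\qquad D\le5b_0/2,\qquad\kappa_j\ge2\lambda/D\ge3/5.$$

Choose balls $O_j\subset U_j$, and let $X$ be uniform on $O_j$ with probability $1/M$. On $O_j$ with $j\ge2$, set $I=j$ and $Y\sim\phi_j$. We may assume $2^du\le1/(2M)$.

Cores are checked as follows. Suppose that a ball $O\subset O_j$ has probability at least $2^du$ and that $\mathbb P(I\ne j|X)\le\rho$ on $O$. The concentric ball of half the radius has probability at least $u$, and $B(x,u)\subset O$ for each of its points $x$. So group $j$ has a $(u,\rho)$-core.

**The terms $n^{-r}$ and $n^{-1/2}$.** Set $I=1$ and $Y\sim f_1$ on $O_1$, so that the labels are observed. Let $f_1$ be $\phi_1$ plus $N\asymp n^{1/(2s+1)}$ disjoint smooth bumps in $[1/4,3/4]$, with zero integral, width of order $1/N$, height $cN^{-s}$ and arbitrary signs. For small $c$ these laws belong to $\mathcal P$. Changing one sign gives a Kullback divergence $O(c^2)$ between the samples, and moves $f_1$ by an amount of order $N^{-s-1}$. Assouad's lemma gives the lower bound $n^{-r}$.

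For the weights, take $f_1=\phi_1$ and move a probability $c/\sqrt n$ from $O_2$ to $O_1$. Le Cam's bound gives $n^{-1/2}$.

**The term $\epsilon_n$.** Let $\epsilon\le\varphi\le1/4$ and $g=(1-\epsilon)\phi_1+\epsilon\phi_2$. At a point of $O_1$, we generate $(Y,I)$ by one of three rules:

- (A) $I=1$ and $Y\sim\phi_1$;
- (B) $I=1$ and $Y\sim g$;
- (C) $I=2$ with probability $\epsilon$, $I=1$ otherwise, and $Y\sim\phi_I$.

Rules (B) and (C) give the same law to $Y$. Any combination of the rules has $\varphi_n\le\epsilon$, weights at least $\alpha_0$, and $f_1$ on the segment $[\phi_1,g]$. The reference law $\mathbb P_0$ uses (B) on all of $O_1$ and belongs to $\mathcal P$. We compare it with three alternatives.

*First alternative.* Take $\epsilon=\varphi\wedge\rho$ and use (C) on all of $O_1$. Then $\theta=0$ and group 1 has a $(u,\rho)$-core. The observations have the same law as under $\mathbb P_0$.

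*Second alternative.* Take $\epsilon=\varphi\wedge\vartheta$. Use (B) on a ball in $O_1$ of probability $1/(2M)$, and (C) on the rest of $O_1$. Group 1 has a $(u,0)$-core, and $\theta\le\|g-\phi_1\|_1\le\vartheta$. The observations again have the same law as under $\mathbb P_0$, while
$$f_1=\frac{g+(1-\epsilon)\phi_1}{2-\epsilon}.$$

*Third alternative.* Choose $N\ge c/u$ disjoint balls $O^1,\dots,O^N$ in $O_1$, each of probability $2^du$, and take
$$\epsilon=\varphi\wedge\sqrt{\frac{\log(1+N)}{2^dnu}}.$$
Let $\mathbb P_l$ use (A) on $O^l$ and (C) on the rest of $O_1$. Then $\theta=0$ and group 1 has a $(u,0)$-core. The targets $f_1=\phi_1$ and $\alpha_1$ do not depend on $l$.

The likelihood ratio of $(Y,X)$ under $\mathbb P_l$ with respect to $\mathbb P_0$ is $1+\chi_l$, where
$$\chi_l(y,x)=\mathbb I_{O^l}(x)\frac{\phi_1(y)-g(y)}{g(y)}.$$
Under $\mathbb P_0$, the $\chi_l$ are centered, have disjoint supports, and satisfy $|\chi_l|\le\epsilon$. The chi-square divergence of the uniform mixture of the $N$ sample laws from the reference sample law is therefore at most
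$$\frac{(1+2^du\epsilon^2)^n-1}N\le1.$$
Their $\|\cdot\|_1$-distance is thus at most $1$.

All three alternatives use laws in $\mathcal P$, and each satisfies
$$\|f_1-g\|_1\ge2b_0\epsilon/3,\qquad|\alpha_1-1/M|\ge\epsilon/(2M).$$
Le Cam's bound shows that both minimax risks are at least a constant times $\epsilon$. The largest of the three values of $\epsilon$ is at least a constant times $\epsilon_n$. ∎

### 5.6 Proof of Proposition 3.2

Define $\mathbb P'$ by conditional independence, the same law for $X$, and
$$\eta'=\min\Big(1,\frac\eta{1-\epsilon}\Big),\qquad f_1'=(1-\epsilon)f_1+\epsilon f_2,\qquad f_2'=f_2.$$
Since $\eta\le\eta'\le\min(2\eta,\eta+\epsilon)$, both weights are positive and the stated comparison of conditional probabilities holds.

The law of $Y$ given $X=x$ is unchanged when $\eta(x)\le1-\epsilon$. Elsewhere, the two conditional densities differ by at most $\epsilon|f_1-f_2|\le\epsilon f_1$, and the one under $\mathbb P'$ is at least $f_1/2$. Their chi-square divergence is thus at most $2\epsilon^2$. The Kullback divergence between the samples is at most $2n\epsilon^2\mathbb P(\eta(X)>1-\epsilon)\le1/2$. Pinsker's inequality and Le Cam's bound give the result. ∎

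### 5.7 Proof of Proposition 3.3

With probability at least $1-3e^{-cn}$, each group has at least $3n\alpha_0/4$ members and at most $n\alpha_0/32$ indices satisfy $|\nu_k|\ge\Delta/4$. On this event, the two order statistics lie within $\sigma\Delta/4$ of $\mu_1$ and $\mu_2$ respectively. The cut then lies in $(\mu_1+\sigma\Delta/4,\mu_2-\sigma\Delta/4)$, and only indices with $|\nu_k|\ge\Delta/4$ can be misclassified. Hence $p_n(1)\le3e^{-cn}$.

For $z\ge0$, let $3u$ be the probability of the half-line $(-\infty,\mu_1-\sigma z]$, so that $3u\ge\alpha_0\bar F(z)$. If $x$ lies in its leftmost part of probability $u$, then $B(x,u)$ is contained in the half-line. Group 1 therefore has a $(u,\bar F(z+\Delta)/u)$-core. Theorem 2.1 and Proposition 3.1 give
$$\mathbb E\|\tilde f_1-f_1\|_1\le C\Big(n^{-r}+\frac{\bar F(z+\Delta)}{\bar F(z)}+\sqrt{\frac{\log(e/\bar F(z))}{n\bar F(z)}}\Big)\tag{5.13}$$
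whenever $\bar F(z)>0$.

The function $\bar F$ is log-concave, so $\bar F(0)\bar F(\Delta)\le\bar F(\Delta/2)^2$. By symmetry and unimodality, $\varphi_*\ge2\alpha_0\bar F(\Delta/2)$. Taking $z=0$ in (5.13) proves the first claim.

In the Gaussian case, $\beta_*$ is the positive root of $\beta^2+2\beta\sqrt{1-2r}=r$. If $\beta>\beta_*$, choose $0<y<\sqrt{1-2r}$ with $\beta^2+2\beta y>r$, and take $z=y\sqrt{2\log n}$. The last two terms of (5.13) are $n^{-\beta^2-2\beta y+o(1)}$ and $n^{-(1-y^2)/2+o(1)}$. Both are $o(n^{-r})$.

For standard Laplace noise, $1-\eta\ge\alpha_0e^{-\Delta}$ everywhere, and $\varphi_*\le e^{-\Delta/2}/2$. Proposition 3.2 therefore applies with $\epsilon=\alpha_0e^{-\Delta}/2\ge\alpha_0\varphi_*^2$.

Finally, let the noise be Gaussian with $0<\beta<\beta_*$. Choose $y>\sqrt{1-2r}$ with $\beta^2+2\beta y<r$. Then choose $r'<r$ such that $r'>\beta^2+2\beta y$ and $2r'+y^2>1$. For $x\ge\mu_1-\sigma y\sqrt{2\log n}$,
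$$\frac{1-\eta(x)}{\eta(x)}\ge\alpha_0n^{-\beta^2-2\beta y}.$$
With $\epsilon=n^{-r'}$ and $n$ large, it follows that $\mathbb P(\eta(X)>1-\epsilon)\le\bar F(y\sqrt{2\log n})\le n^{-y^2}$. Thus $n\epsilon^2\mathbb P(\eta(X)>1-\epsilon)\to0$, as required. ∎

## References

Auray, S., Klutchnikoff, N. and Rouvière, L. (2015). On clustering procedures and nonparametric mixture estimation. *Electronic Journal of Statistics* 9, 266–297. arXiv:1502.01999.

Blanchard, G., Flaska, M., Handy, G., Pozzi, S. and Scott, C. (2016). Classification with asymmetric label noise: consistency and maximal denoising. *Electronic Journal of Statistics* 10. arXiv:1303.1208.

Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables: one-step versus three-step estimators. *Political Analysis* 12, 3–27.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

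Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Garg, S., Wu, Y., Smola, A., Balakrishnan, S. and Lipton, Z. (2021). Mixture proportion estimation and PU learning: a modern approach. *Advances in Neural Information Processing Systems* 34.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics* 31, 201–224.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5, 123–144.

Jochmans, K., Henry, M. and Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory* 33. arXiv:2102.06232.

Katz-Samuels, J., Blanchard, G. and Scott, C. (2019). Decontamination of mutual contamination models. *Journal of Machine Learning Research* 20. arXiv:1710.01167.

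Klutchnikoff, N., Poterie, A. and Rouvière, L. (2022). Statistical analysis of a hierarchical clustering algorithm with outliers. arXiv:2203.09781.

Reeve, H. W. J. and Kabán, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. *Conference on Learning Theory*. arXiv:1902.05627.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.
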